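# BELIEF REVISION IN SINGLY-CONNECTED NETWORKS: A PROOF BY SUPERPOSITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Pearl showed that local message passing finds the most probable explanation in a singly-connected Bayesian network in linear time. This paper derives the exactness of his scheme from two observations. When every variable is observed, there is nothing to maximize and the nodes merely multiply. And since the evidence at one node reaches another along a single path, the output under any evidence is a superposition of the outputs under full observation. The argument needs no conditional independence and no interpretation of the messages. It allows zero probabilities, arbitrary initial messages and asynchronous activation, and it yields the usual treatment of ties and of loops.

## 1. Introduction

An explanation is easy to rate once it has been spelled out in full: one looks up a probability for each variable and multiplies. The trouble lies in the number of explanations. Pearl [1986] showed that, in a network without loops, the best one can nevertheless be found by processors that consult only their neighbors.

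The known proofs of this result are of three main kinds. The first identifies each message with an optimum over the subnetwork behind it, shows that these subnetworks interact only through their boundary variables, and verifies by induction that the update rules respect the identification. This is Pearl's route and that of the textbooks [Mézard & Montanari 2009, Ch. 14]; see also [Aji & McEliece 2000; Nuel 2012]. The second eliminates variables in turn, checking that an eliminated variable occurs in no remaining table [Shafer & Shenoy 1990; Dechter 1999]. The third refactors the joint distribution into locally consistent tables [Dawid 1992; Wainwright, Jaakkola & Willsky 2004]. Each must reason about maxima over unobserved parts of the network and keep track of which variables those parts share.

This paper avoids that reasoning altogether. We check the scheme only when *all* variables are observed, and linearity supplies every other case. The best existing proofs are already short, so the gain is chiefly in what must be set up: the exactness proof below uses no subnetwork optima, no separation lemma and no auxiliary graph. All it asks of the network is that two nodes be joined by one path.

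The underlying principle comes from work on arithmetic circuits. Darwiche [2000] treated a network as a multilinear function of its evidence, and Park and Darwiche [2002] showed that jointree algorithms evaluate this function. Closest to our argument are Theorems 1 and 3 of Choi and Darwiche [2017], which build on [Chan & Darwiche 2006; Poon & Domingos 2011]. They show, by analyzing subcircuits, that a suitably structured circuit which is correct on complete assignments is also correct on partial ones. Our contribution is to notice that, for Pearl's messages, both the linearity and the complete case can be read directly off the update rule. We have not seen the theorem proved in this way. The termination, backtracking and conditioning arguments are standard and are included for completeness. No cited result is used in the proofs.

## 2. Review of the Belief Revision Scheme

Consider a Bayesian network on $n$ variables, each with finitely many values and at least two. The *family* of $X$ consists of $X$ and its parents, and $P_X$ denotes the table $P(x\mid u_1,\dots,u_k)$. If $w$ is an assignment to all variables and $g$ is a table on some of them, $g(w)$ denotes the entry that $w$ selects. Thus $P(w)=\prod_X P_X(w)$.

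Evidence is entered through a nonnegative vector $e_X(x)$ at each node. It is all ones if nothing is known about $X$, the indicator $\delta_x$ if $X=x$ is observed, and a likelihood vector if the evidence is virtual. The posterior probability of $w$ is proportional to

$$Q(w)=P(w)\prod_X e_X(w). \tag{1}$$

A *most likely interpretation* (MLI) is a maximizer of $Q$. Whenever we speak of an MLI, we assume that the evidence is possible, i.e., $\max Q>0$.

Each link carries one message in each direction. Both are functions of the *link variable*, the variable at the parent's end. To compute its message to a neighbor $Y$, node $X$ forms the following table on its family, where $Z$ ranges over its other neighbors:

$$F_{X\setminus Y}=P_X\,e_X\prod_{Z\ne Y}m_{ZX}. \tag{2}$$

It then sends

$$m_{XY}=\max F_{X\setminus Y}, \tag{3}$$

maximizing over all variables of the family except the link variable. For its own use, it multiplies in the messages of all neighbors:

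$$F_X=P_X\,e_X\prod_Z m_{ZX},\qquad BEL^*(x)=\max_{u_1,\dots,u_k}F_X(x,u_1,\dots,u_k). \tag{4}$$

These are Eqs. (26)–(28) and (30) of [Pearl 1986]. Messages to children are his $\pi^*$, messages to parents are his $\lambda^*$, and his boundary conditions are absorbed in $e_X$ and $P_X$. Where he divides by a message we omit it from the product, so zeros cause no difficulty. We also leave out normalizing constants, since rescaling messages by positive numbers changes no maximizer.

A *round* is a period in which every message is recomputed at least once, in any order or simultaneously, from values no older than the start of the period.

## 3. Belief Commitment by Superposition

Let the network be singly-connected and, treating components separately, connected. Let $D$ be the number of links in its longest path, and $N$ the total number of entries in the tables $P_X$. The theorem has three parts.

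**(A)** *From any initial messages, the scheme reaches equilibrium within $D$ rounds. The equilibrium does not depend on the initial messages.*

**(B)** *At equilibrium, every node $R$ holds*

$$F_R(r,u_1,\dots,u_k)=\max\{Q(w): w\text{ agrees with }r,u_1,\dots,u_k\}. \tag{5}$$

*Hence $BEL^*(r)=\max\{Q(w):w_R=r\}$. In particular, if the MLI is unique, each node finds its value in the MLI by maximizing its own $BEL^*$.*

**(C)** *Whether or not it is unique, an MLI is found by one inward and one outward pass, using $O(N)$ operations and $O(D)$ parallel steps.*

To prove (A), define the height of $m_{XY}$ as the length of the longest path ending with the step from $X$ to $Y$. Its inputs in Eq. (2) all have smaller height. So a message of height $h$ is final after $h$ rounds, and its value is determined by the tables and evidence on the sender's side of the link. No height exceeds $D$.

The proof of (B) consists of the next two steps. Both concern equilibrium values, and neither assumes that the evidence is possible.

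**Observing everything**

Fix an assignment $w$ and let $e_X=\delta_{w_X}$ for every $X$. A message from a node $U$ to a child has $e_U$ as a factor, so it vanishes except at $w_U$. Thus, in Eq. (2), $X$ is pinned to $w$ by its own evidence, and each parent other than $Y$ is pinned by its message. When Eq. (3) is evaluated at $w$, only one term of the maximum can be nonzero:

$$m_{XY}(w)=P_X(w)\prod_{Z\ne Y}m_{ZX}(w). \tag{6}$$

In other words, each node multiplies what it receives by its own table entry and passes the result on. Every node has one path to $R$, so $F_R(w)=\prod_X P_X(w)=P(w)$. All other entries of $F_R$ are zero, since the whole family of $R$ is pinned.

**Superposing the observations**

Call a map $L$ between nonnegative tables *linear* if

$$L\big(\max(af,\,bg)\big)=\max\big(aL(f),\,bL(g)\big)\qquad\text{for all }a,b\ge0, \tag{7}$$

with maxima taken entrywise. Multiplying by a fixed nonnegative table is linear, maximizing out variables is linear, and so is any composition of these.

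Now vary one vector $e_X$, holding the rest fixed. At each node on the unique path from $X$ to $R$, exactly one factor of the product being formed depends on $e_X$: first $e_X$ itself, and thereafter the message from the preceding node. Hence $F_R$ is linear in $e_X$. Writing $e_X=\max_x e_X(x)\,\delta_x$ and expanding for one variable after another, we obtain

$$F_R=\max_w\Big(\prod_X e_X(w)\Big)F_R^{\,w}, \tag{8}$$

where $F_R^{\,w}$ is the table that $R$ holds when all of $w$ is observed. We have just seen that this table is $P(w)$ at the entry selected by $w$ and zero elsewhere. So Eq. (8) is Eq. (5), and (B) is proved.

**Breaking ties**

When there are several MLIs, independent choices at the nodes may clash (see Section 4). The remedy is the backtracking of dynamic programming [Viterbi 1967; Dawid 1992], and its correctness follows from (B).

To *commit* variables to given values, multiply their evidence vectors by the corresponding indicators. By Eq. (5), committing the family of $X$ to a maximizer of the current equilibrium table $F_X$ leaves $\max Q$ unchanged. After this has been done at every node, a single assignment survives, and it is an MLI.

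No fresh propagation is needed between commitments. Choose a node $R$, compute once each message directed toward it, starting from the periphery, and keep the tables (2). Commit the family of $R$ to a maximizer of $F_R$. Then visit each other node $X$ after its neighbor $Y$ on the way to $R$.

When $X$ is visited, the only variable committed on its side of the link or in its family is the link variable, say to the value $a$. The messages from its other neighbors are therefore still valid. The current $F_X$ also vanishes unless the link variable equals $a$, because of $e_X$ if that variable is $X$, and because of $m_{YX}$ if it is $Y$. So $F_X$ is the stored table $F_{X\setminus Y}$, restricted to $a$ and multiplied by a constant. The constant is positive because $\max Q>0$. Node $X$ need only maximize its stored table with the link variable held at $a$.

Distinct branches can proceed simultaneously, so each pass takes $O(D)$ parallel steps. To count operations, note that multiplying a child's message into $e_X$ costs no more than the size of that child's table. Multiplying in the parents' messages one variable at a time costs $O(|P_X|)$, because the partial product at least doubles in size with each new variable. Multiplying by $P_X$ and maximizing also cost $O(|P_X|)$. The total is $O(N)$, which proves (C).

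Two further facts come without extra work. First, we never used the normalization of the tables, so (B) also applies to the sender's side of any link. (If the recipient is a parent, attach it as a root with table and evidence all ones.) The message is then $BEL^*$ of the link variable in that smaller network. This recovers the probabilistic meaning of $\lambda^*$ and $\pi^*$, which is the starting point of Pearl's derivation, as a corollary. Second, the proofs of (A) and (B) hold word for word with sums in place of maxima. They then establish the belief updating scheme of Kim and Pearl [1983].

## 4. Illustrating the Argument

Let two diseases $U$ and $V$, each with prior probability $0.2$, be the parents of a symptom $X$. The symptom appears with probability $0$, $0.9$ or $0.99$ according as none, one or both of the diseases are present. Suppose that it is observed, and take $R=U$.

If $V$ is observed as well, node $X$ has nothing to maximize. Listing the entry for $+u$ first, it sends

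$$m_{XU}=(0.198,\ 0.18)\ \text{ if } +v,\qquad m_{XU}=(0.72,\ 0)\ \text{ if } \neg v.$$

If $V$ is unobserved, then $e_V=\max(\delta_{+v},\delta_{\neg v})$, and the message is the entrywise maximum $(0.72,\ 0.18)$. Multiplying by the prior $(0.2,\ 0.8)$ gives

$$BEL^*(+u)=BEL^*(\neg u)=0.144.$$

By symmetry, $V$ is tied too. Choosing independently, the two nodes might settle on $\{\neg u,\neg v\}$, which cannot produce the symptom. The uniqueness condition in (B), tacit in Pearl's Eq. (29), is therefore needed. In the outward pass, if $U$ commits to $+u$, node $X$ compares $0.198$ with $0.72$ and commits $V$ to $\neg v$, producing an MLI.

## 5. Networks with Loops

With loops, the evidence at one node can reach another along two paths and be multiplied by itself, so linearity is lost. Pearl's method of conditioning restores it by fixing enough variables in advance.

Let $C$ be a set of variables such that deleting the links leaving $C$ leaves no loop, and let $K$ be the number of assignments to $C$. For each such assignment $c$, commit $C$ to $c$, substitute these values into the tables of the children, and delete those links. The resulting network is singly-connected. Its weight function (1) equals $Q$ on assignments agreeing with $c$ and is zero elsewhere.

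Discard $c$ if the inward pass finds maximum zero in some component. Otherwise, apply (C) to each component to obtain the best interpretation agreeing with $c$. The best of these candidates is an MLI of the original network. The cost is $O(KN)$, or $O(2^{|C|}N)$ for binary variables.

Using sums instead of maxima, and adding the unnormalized results over $c$, computes the degree of belief in any one hypothesis within the same bound. In this sense, as Pearl asserted, the best overall explanation costs no more than a single degree of belief.

Conditioning is ordinarily kept to as few variables as possible, since its cost is exponential. In a proof that cost does not matter, and Eq. (8) conditions on all of them.
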